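# POLYNOMIAL ZEROS OF THE QUANTUM 3-J AND 6-J COEFFICIENTS AND THE DIAGONALS OF A REGULAR POLYGON

Claude

*Autonomous unpublished manuscript*

We ask what becomes of the polynomial zeros of the $3-j$ and $6-j$ coefficients when $q=1$ is replaced by $q=e^{2\pi i/r}$. No admissible $3-j$ coefficient vanishes, whatever the level $r$. The zeros of degree one of the $6-j$ coefficient correspond to three concurrent diagonals of the regular $r$-gon, and this determines and counts them for every $r$. When $r$ is a power of an odd prime, the $6-j$ coefficient has no zeros of any degree. Every classical zero of the $6-j$ coefficient is a zero of order exactly two in $q$.

## INTRODUCTION

A $3-j$ or $6-j$ coefficient can vanish although its arguments obey all the selection rules. Srinivasa Rao and Rajeswari¹ studied these polynomial zeros through the Regge and Bargmann–Shelepin arrays. In their account, which follows Brudno and Louck², the zeros of degree one of the $6-j$ coefficient are the solutions in positive integers of

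$$xyz=uvw,\qquad z=x+y+u+v+w. \tag{1}$$

Both coefficients have quantum analogues³. For an integer $r\geqslant3$, called here the *level*, put

$$v=e^{\pi i/r},\qquad q=v^2,\qquad [x]=\frac{v^x-v^{-x}}{v-v^{-1}}=\frac{\sin(\pi x/r)}{\sin(\pi/r)},\qquad [n]!=[1][2]\cdots[n].$$

This is the theory $SU(2)_k$ with $k=r-2$. Arguments are *admissible* if they obey the classical selection rules and each triad has sum at most $r-2$.

Korinman⁴ needed the vanishing quantum $6-j$ coefficients in order to decompose representations of mapping class groups. He made a conjecture about them and checked it numerically at small levels. Asante⁵ has given exact algorithms which test a given coefficient for vanishing. Livine⁶ expressed the first $q$-correction to the classical $6-j$ coefficient by a grasping operator.

Our starting point is that (1) has a geometrical meaning at level $r$. Its first equation becomes $[x][y][z]=[u][v][w]$. Since $[z]=[r-z]$, the two sides involve six positive integers whose sum is $r$. This is the condition for three diagonals of a regular $r$-gon to be concurrent, which was solved by Bol⁷ and by Poonen and Rubinstein⁸.

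Heineken⁹ proved that no three diagonals are concurrent when $r$ is odd. We extend his theorem to zeros of every degree when $r$ is an odd prime power. The idea of comparing $q$ with its conjugate $q^2$ is classical for equations in roots of unity. We combine it with telescoping and a $p$-adic estimate, in the spirit of Dwork's Frobenius structures. The $3-j$ coefficient, which we treat first, needs only a Green's identity of the kind used in Weyl's theory of Jacobi matrices.

## THE 3-J COEFFICIENT

Let $J=j_1+j_2+j_3\leqslant r-2$. In the module of spin $j$ take

$$K|m\rangle=v^m|m\rangle,\quad E|m\rangle=\sqrt{[j-m][j+m+1]}\,|m+1\rangle,\quad F|m\rangle=\sqrt{[j+m][j-m+1]}\,|m-1\rangle .$$

The coproduct is $\Delta E=E\otimes K+K^{-1}\otimes E$, $\Delta F=F\otimes K+K^{-1}\otimes F$.

Up to non-zero factors, the $3-j$ coefficients are the components of the vector $\psi\neq0$ of spin $j=j_3$ and weight $m=-m_3$ in the product of the modules of spins $j_1$ and $j_2$. Each is a non-zero multiple of Wigner's sum over $z$, with quantum factorials and an extra factor $v^{-z(J+1)}$ in each term³˒⁵.

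**Theorem 1.** *No admissible $3-j$ coefficient vanishes, at any level.*

**Proof.** If $j=0$, the sum has a single term. Let $j>0$, and index the components of $\psi$ by $x=m_1-m_2$, which moves in steps of two. We have

$$\Delta F\,\Delta E\,\psi=\lambda\psi,\qquad \lambda=[j-m][j+m+1].$$

The $x$-component of this equation, multiplied by $v^x$, is

$$v^{-1}g_x\psi_{x+2}+v\,g_{x-2}\psi_{x-2}+d_x\psi_x=0, \tag{2}$$

where, with $C_i=[j_i-m_i][j_i+m_i+1]$,

$$g_x=\sqrt{C_1[j_2+m_2][j_2-m_2+1]},\qquad d_x=C_1v^m+C_2v^{-m}-\lambda v^x .$$

The number $g_x$ is positive when both $x$ and $x+2$ are in range. The off-diagonal part of (2) is Hermitian.

The identity $[A]^2-[B]^2=[A-B][A+B]$ gives

$$C_1-C_2=[j_1-j_2][j_1+j_2+1]-[x][m+1],\qquad \lambda+[m][m+1]=[j][j+1].$$

Hence $\operatorname{Im}d_x=-G(x)\sin(\pi/r)$, where

$$G(x)=[j][j+1][x]-[m][j_1-j_2][j_1+j_2+1].$$

The function $G$ increases strictly on $|x|\leqslant r/2$. Since $|m|,|j_1-j_2|\leqslant j\leqslant r/2-1$, we have $|[m][j_1-j_2]|\leqslant[j][j+1]$. If $r/2\leqslant x\leqslant j_1+j_2$, then $[x]>[j_1+j_2+1]>0$, and so $G(x)>0$. In the same way $G(x)<0$ for $-j_1-j_2\leqslant x\leqslant-r/2$.

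Consequently, for every $x_0$ in range, either $G(x)<0$ for all $x<x_0$, or $G(x)>0$ for all $x>x_0$.

Suppose that $\psi_{x_0}=0$. Multiply (2) by $\overline{\psi_x}$ and sum over a side of $x_0$ on which $G$ has constant sign. The boundary term vanishes, and the imaginary part of the result is $\sum G(x)|\psi_x|^2=0$. Thus $\psi$ vanishes at $x_0$ and on the whole of that side. Equation (2) now forces $\psi=0$, a contradiction. ∎

In particular, even the parity zeros, with $m_1=m_2=m_3=0$ and $J$ odd, disappear.

## THE 6-J COEFFICIENT AND THE REGULAR POLYGON

For the coefficient $\left\{\begin{smallmatrix}a&b&e\\ d&c&f\end{smallmatrix}\right\}$ put, as usual,

$$\alpha_1=a+b+e,\quad \alpha_2=c+d+e,\quad \alpha_3=a+c+f,\quad \alpha_4=b+d+f,$$

$$\beta_1=a+b+c+d,\quad \beta_2=a+d+e+f,\quad \beta_3=b+c+e+f .$$

Admissible arguments correspond bijectively to integers $\alpha_i,\beta_j$ with

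$$\textstyle\sum\alpha_i=\sum\beta_j,\qquad \alpha_i\leqslant\beta_j,\qquad \alpha_i\leqslant r-2 .$$

They also satisfy $\alpha_i\geqslant 0$ and $\beta_j-\alpha_i\leqslant r-2$, since each $\beta_j-\alpha_i$ is at most the sum of a triad. The coefficient is a non-zero multiple³ of

$$S(v)=\sum_{z=\max\alpha}^{\min\beta}\frac{(-1)^z[z+1]!}{\prod_{i=1}^4[z-\alpha_i]!\,\prod_{j=1}^3[\beta_j-z]!}. \tag{3}$$

At level $r$ the terms with $z>r-2$ vanish, and for the others $[z+1]!\,[r-2-z]!=[r-1]!$. Setting $\beta_4=r-2$, we obtain

$$S=[r-1]!\sum_{z}\frac{(-1)^z}{\prod_{i=1}^4[z-\alpha_i]!\,[\beta_i-z]!}. \tag{4}$$

The Bargmann–Shelepin array thus acquires a fourth column and becomes the square array $R_{ij}=\beta_j-\alpha_i$, $1\leqslant i,j\leqslant4$, of trace $r-2$. Every array of non-negative integers of this form and trace comes from admissible arguments: one shifts all the $\alpha_i,\beta_j$ by a common integer so that $\beta_4=r-2$.

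Permutations of the rows, permutations of the columns and transposition change (4) at most by a sign. We call arrays so related *equivalent*. The *degree* is $n=\min R_{ij}$, so that (4) has $n+1$ terms.

Call an array *symmetric* if, after a permutation of its columns, $\alpha_i+\beta_i$ has a constant value $\gamma$. Then

$$r-2=4\gamma-2\textstyle\sum\alpha_i,\qquad n=\gamma-2\max\alpha_i,$$

so $r$ is even and $n\equiv\gamma \pmod 2$. The substitution $z\to\gamma-z$ multiplies the terms of (4) by $(-1)^\gamma$. Therefore a symmetric array of odd degree is a zero. This is the familiar cancellation in pairs (cf. Asante⁵).

The choice $\alpha=(0,0,0,-t)$, $\beta=(n,n,n,n+t)$, with $4n+2t=r-2$, shows that every even level has such zeros of each odd degree $n\leqslant(r-2)/4$.

For an array of degree one, order the rows and columns so that $\beta_1-\alpha_1=1$, and put

$$\xi_i=\beta_{i+1}-\alpha_1,\qquad \eta_i=\beta_1-\alpha_{i+1}\qquad(i=1,2,3). \tag{5}$$

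These are positive integers with sum $(r-2)+2(\beta_1-\alpha_1)=r$. They therefore define a hexagon inscribed in the regular $r$-gon, whose sides cut off $\xi_1,\eta_1,\xi_2,\eta_2,\xi_3,\eta_3$ edges in turn.

**Theorem 2.** *An array of degree one is a zero if and only if the three main diagonals of its hexagon are concurrent. Up to equivalence, the zeros of degree one at level $r$ are given by the following values of $(\xi_1,\xi_2,\xi_3;\eta_1,\eta_2,\eta_3)$.*

*(i) For even $r$: the symmetric zeros, with $\xi_i=\eta_i$ and $\xi_1+\xi_2+\xi_3=r/2$.*

*(ii) For $r=6k$, with $t$ an integer:*

| $\xi_1,\xi_2,\xi_3$ | $\eta_1,\eta_2,\eta_3$ | range |
|---|---|---|
| $k,\ t,\ 2k-2t$ | $2k+t,\ t,\ k-t$ | $0<t<k$ |
| $k,\ 3k-3t,\ t$ | $k-t,\ 2t,\ k+t$ | $0<t<k$ |
| $k,\ k-2t,\ 2t$ | $k-2t,\ t,\ 3k+t$ | $0<2t<k$ |
| $2k-4t,\ t,\ 2k+t$ | $k-2t,\ 3t,\ k+t$ | $0<2t<k$ |

*(iii) For $r$ divisible by 30 or 42: $r$ times those of the 65 sporadic solutions in Table 4 of Poonen and Rubinstein⁸ whose denominator divides $r$.*

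*The number of inequivalent zeros of degree one is*

$$\begin{aligned}&\delta_2\Big\langle\frac{r^2}{48}\Big\rangle+\delta_6\Big(\frac r3-2+2\Big\lfloor\frac{r-6}{12}\Big\rfloor\Big)-\delta_{12}-\delta_{18}-\delta_{24}\\&\qquad+13\delta_{30}+6\delta_{42}+22\delta_{60}+8\delta_{84}+4\delta_{90}+8\delta_{120}+4\delta_{210},\end{aligned} \tag{6}$$

*where $\delta_d$ is 1 if $d\mid r$ and 0 otherwise, and $\langle\ \rangle$ denotes the nearest integer.*

**Proof.** The ratio of the two terms of (4) is $-[\xi_1][\xi_2][\xi_3]/[\eta_1][\eta_2][\eta_3]$. The array is therefore a zero exactly when

$$\prod_{i=1}^3\sin\frac{\pi\xi_i}{r}=\prod_{i=1}^3\sin\frac{\pi\eta_i}{r}. \tag{7}$$

By Section 2 of Poonen and Rubinstein⁸, (7) is the condition for concurrence.

Conversely, any six positive integers with sum $r$ determine an array of degree one through (5). Permuting rows and columns permutes the $\eta_i$ and the $\xi_i$, and transposition exchanges the two triples. The array is symmetric exactly when the triples agree up to order.

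Theorem 4 of Poonen and Rubinstein⁸ lists, up to these same symmetries, all positive rational solutions $\xi_i/r,\eta_i/r$ of (7) with sum 1. They consist of the solutions with equal triples, four one-parameter families, and 65 sporadic solutions. Requiring the $\xi_i,\eta_i$ to be integers gives (i)–(iii).

That theorem also shows that the list has only three repetitions:

- the second family meets (i) at $t=r/12$;
- the first and fourth families meet at $t=r/18$;
- the second and fourth families meet at $t=r/24$.

There are $\langle r^2/48\rangle$ partitions of $r/2$ into three parts. The last seven coefficients in (6) are the numbers of sporadic solutions with each denominator. ∎

Thus zeros of degree one exist exactly for even $r\geqslant6$, and non-symmetric ones exactly for $r=12,18,24,\ldots$. The first non-symmetric example is

$$\begin{Bmatrix}3/2&3/2&1\\ 7/2&7/2&3\end{Bmatrix}=0\qquad(r=12),$$

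whose vanishing amounts to $[2]^2=[5]$.

## ZEROS OF ARBITRARY DEGREE

**Theorem 3.** *If $r$ is a power of an odd prime, no admissible $6-j$ coefficient vanishes at level $r$.*

**Theorem 4.** *If a classical $6-j$ coefficient satisfies the triangle conditions and vanishes, then $S(v)$ has a zero of order exactly two at $v=1$.*

We return to (3), with its three $\beta$'s. Write $(k)=(q^k-1)/(q-1)$ and $s=\sum\alpha_i$. Since $[k]=v^{1-k}(k)$, the sum $S(v)$ is a power of $v$ times

$$T(q)=\sum_z\frac{(-1)^zq^{z(3z-1)/2-sz}\,(z+1)!}{\prod_i(z-\alpha_i)!\,\prod_j(\beta_j-z)!}, \tag{8}$$

where the factorials are products of the symbols $(k)$. Each term is $\pm(z+1)$ times a power of $q$ and a $q$-multinomial coefficient. Hence $T\in\mathbb Z[q,q^{-1}]$.

Put $q=1+h$. We work over a field $\mathbb K$ in three settings:

(a) $\mathbb K=\mathbb Q_p(q)$, with $q$ of order $r=p^\ell$ and $p$ odd;

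(b) $\mathbb K=\mathbb Q((h))$, with $r=\infty$;

(c) $\mathbb K=\mathbb Q$, with $h=0$ and $r=\infty$.

Order the $\alpha_i$ so that $\alpha_4$ is the largest. Let $Y$ be a variable, and put $X=1+hY$, $y_k=(k)$ and $\tau Y=qY+1$. Then $\tau$ multiplies $X$ by $q$, and $\tau Y-y_k=q(Y-y_{k-1})$. Define

$$Z=\prod_{k=-1}^{\alpha_4-1}(Y-y_k),\qquad P=\prod_{i=1}^3\prod_{k=\alpha_i}^{\beta_i}(Y-y_k),\qquad \omega=\frac ZP,\qquad \Omega=\omega\prod_{i=1}^4(Y-y_{\alpha_i}).$$

Here $L=\deg P=\alpha_4+3$ and $\deg Z=L-2<r$. At infinity, $\omega\sim Y^{-2}$ and $\Omega\sim Y^2$. The points $y_{-1},\ldots,y_{\alpha_4}$ are distinct, and so are the $y_k$ with $\min\alpha\leqslant k\leqslant\max\beta$.

For a rational function $\varphi$, let $c_i(\varphi,y)$ be the coefficient of $(Y-y)^{-i}$ in its Laurent expansion at $y$. Summing over the set $\mathcal Y=\{y_k:k\in\mathbb Z\}$, put

$$\rho(\varphi)=\sum_{y\in\mathcal Y}c_1(\varphi,y),\qquad \Lambda(\varphi)=\sum_{y\in\mathcal Y}(1+hy)^{-2}c_3(\varphi,y).$$

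Both functionals are invariant under $\varphi(Y)\mapsto q\varphi(\tau Y)$. Taking $\varphi=U/X$, we see that both vanish on every function of the form

$$\mathcal DU=\frac{U(\tau Y)-U(Y)}{X}.$$

Direct substitution gives

$$\Omega(\tau Y)=q^2\,\omega\,(Y-y_{-2})\prod_{j=1}^3(Y-y_{\beta_j}).$$

When $h\ne0$, the point $X=0$ is fixed by $\tau$ and is neither a zero nor a pole of $\omega$. It follows, in all three settings, that $\mathcal D(Y^k\Omega)=f_k\omega$ for a polynomial $f_k$. The behaviour at infinity shows that $f_k$ has degree $k+3$ and leading coefficient $(k+2)$, which is non-zero for $0\leqslant k\leqslant L-4$. So the spaces

$$\mathcal E=\{f\omega:\deg f<L\},\qquad \mathcal B=\{\mathcal D(g\Omega):\deg g\leqslant L-4\}$$

satisfy

$$\mathcal E=\mathcal B\oplus\operatorname{span}(\omega,\,Y\omega,\,Y^2\omega).$$

Now $\rho(\omega)=0$ and $\rho(Y\omega)=1$. Hence the kernel of $\rho$ in $\mathcal E/\mathcal B$ has the basis $\omega,\tilde\omega$, where

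$$\tilde\omega=(Y^2-\kappa Y)\omega,\qquad \kappa=\rho(Y^2\omega)\in\mathbb Z[q,q^{-1}].$$

**Lemma 1.** *In each of the settings (a)–(c), $\Lambda(\omega)=\varepsilon q^\nu T(q)$, where the sign $\varepsilon$ and the integer $\nu$ depend only on the arguments. Moreover, $\Lambda(\omega)$ and $\Lambda(\tilde\omega)$ are not both zero.*

**Proof.** The triple roots of $P$ are the $y_z$ for which $z$ lies in all three intervals $[\alpha_i,\beta_i]$. For such $z$, the value $Z(y_z)$ is zero if $z<\alpha_4$. Otherwise it is a fixed power of $q$ times $(z+1)!/(z-\alpha_4)!$. Also

$$\prod_{\alpha\leqslant k\leqslant\beta,\ k\ne z}(y_z-y_k)=(-1)^{\beta-z}q^{z\beta-z(z+1)/2-\alpha(\alpha-1)/2}(z-\alpha)!\,(\beta-z)!.$$

Including the weight $q^{-2z}$ from the definition of $\Lambda$, we recover (8).

For the second assertion, take $y=y_{\alpha_4}$. It is a triple root of $P$ and not a root of $Z$, so both $Z/(Y-y)$ and $Z/(Y-y)^3$ belong to $\mathcal E$. On the first, $\Lambda=0$ and $\rho\neq0$. On the second, $\Lambda\neq0$. Thus $\Lambda$ is not a multiple of $\rho$ on $\mathcal E/\mathcal B$, and it cannot vanish on the kernel of $\rho$. ∎

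In settings (a) and (b), let $\mathcal O$ be the valuation ring of $\mathbb K$. Its maximal ideal is $h\mathcal O$, and 2 is a unit. We have

$$|(j)|\geqslant|h|^{j-1}\qquad(1\leqslant j<r). \tag{9}$$

In (b) this is clear. In (a) it holds because $|q^j-1|=|h|^{p^e}$, where $p^e\leqslant j$ is the exact power of $p$ dividing $j$.

**Lemma 2.** *In settings (a) and (b) there are $A,B\in\mathbb K$, with $B\in-h^2/4+h^3\mathcal O$, such that*

$$\tfrac14(q+1)^2\,\varepsilon q^{2\nu}\,T(q^2)=A\,\Lambda(\omega)+B\,\Lambda(\tilde\omega). \tag{10}$$

*In setting (b), $A\in\mathcal O$.*

**Proof.** Let $\mathcal A=\mathcal O[[hY]]$. Its elements converge on $|Y|\leqslant1$. They may be divided with remainder, term by term, by any monic polynomial over $\mathcal O$, and the remainder has coefficients in $\mathcal O$.

*Step 1: the conjugate function.* Form $\omega$ with $q^2$ in place of $q$, substitute $Y'=(X^2-1)/(q^2-1)$ for its variable, and multiply by $dY'/dY=2X/(q+1)$. The result is

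$$\omega'=2(q+1)h^2X\,\frac{\prod_Z(X^2-q^{2k})}{\prod_P(X^2-q^{2k})},$$

where the products run over the indices occurring in $Z$ and in $P$.

Since $q^2$ has the same order as $q$, the substitution maps $\mathcal Y$ bijectively onto the corresponding set for $q^2$. It preserves residues, and it multiplies the coefficient of a triple pole by $(dY'/dY)^{-2}$. By Lemma 1,

$$\rho(\omega')=0,\qquad \Lambda(\omega')=\tfrac14(q+1)^2\varepsilon q^{2\nu}T(q^2). \tag{11}$$

Decompose $\omega'=\pi_++\pi_-$ into partial fractions, with poles at the points $X=q^k$ and $X=-q^k$ respectively. The resultant of $\prod_P(X-q^k)$ and $\prod_P(X+q^k)$ is a unit. So the decomposition of $\omega'/h^2$ is defined over $\mathcal O$, and modulo $h$ it reads

$$\frac{4X}{(X^2-1)^2}=\frac1{(X-1)^2}-\frac1{(X+1)^2}.$$

Put $V=h/(X+1)$. Then $\mathcal DV=-h^2/\big((X+1)(qX+1)\big)$, and therefore

$$\pi_-=\mathcal DV+h^3\chi,\qquad \chi\in\mathcal A. \tag{12}$$

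*Step 2: interpolation.* Let $U$ be the polynomial of degree at most $L-2$ such that $U(y_{-1})=V(y_{-1})$ and $\mathcal DU=\pi_-$ at the roots of $Z$. These conditions prescribe the values of $U$ at $y_{-1},\ldots,y_{\alpha_4}$, so $U$ exists and is unique. We claim that

$$U\in\frac h2-\frac{h^2}4Y+h^3\mathcal O[Y]. \tag{13}$$

By (12), $U=U_1+h^3U_2$. Here $U_1$ is the remainder of $V$ on division by $(Y-y_{\alpha_4})Z$, while $U_2(y_{-1})=0$ and $\mathcal DU_2=\chi$ at the roots of $Z$. Since $V=h/(2+hY)$ and the divisor has degree at least two, $U_1$ is of the form (13).

It remains to show that $U_2\in\mathcal O[Y]$. By linearity and continuity we may take $\chi=h^kY^k$. Put $G_j=\prod_{i=-1}^{j-2}(Y-y_i)$, so that

$$\mathcal DG_{j+1}=(j+1)G_j,\qquad G_{j+1}(y_{-1})=0 .$$

The remainder of $\chi$ modulo $Z$ is $h^k\sum e_jG_j$, with $e_j\in\mathcal O$, $j\leqslant k$ and $j+1\leqslant\deg Z<r$. Hence

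$$U_2=\sum_j e_j\,\frac{h^k}{(j+1)}\,G_{j+1},$$

which has coefficients in $\mathcal O$ by (9). This proves (13).

*Step 3: reduction modulo $\mathcal B$.* Let

$$\varphi=\pi_++\mathcal DU=\omega'-(\pi_--\mathcal DU).$$

As $\mathcal DU$ is a polynomial of degree less than $\deg Z$, the product $P\varphi$ is a polynomial of degree less than $L+\deg Z$. Furthermore

$$f:=\frac{P\varphi}Z=\frac{\omega'}{\omega}-P\,\frac{\pi_--\mathcal DU}{Z}.$$

Here $\omega'/\omega\in\mathcal A$, and the last quotient is regular on $\mathcal Y$. So $f$ is a polynomial of degree less than $L$, namely the remainder of $\omega'/\omega$ modulo $P$. Thus $\varphi\in\mathcal E$ and $f\in\mathcal O[Y]$. Also $\varphi$ has the same principal parts on $\mathcal Y$ as $\omega'$, so (11) holds for $\varphi$.

Expand at infinity

$$U/\Omega=g+BY^{-1}+O(Y^{-2}),$$

where $g$ is a polynomial of degree at most $L-4$. Since $1/\Omega\in Y^{-2}\big(1+Y^{-1}\mathcal O[[Y^{-1}]]\big)$, relation (13) gives $B\in-h^2/4+h^3\mathcal O$.

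Now $U-g\Omega=BY+O(1)$, and so

$$\varphi-\mathcal D(g\Omega)=\pi_++\mathcal D(U-g\Omega)=B+O(Y^{-1}).$$

The left side lies in $\mathcal E$ and is annihilated by $\rho$. It must therefore equal $A\omega+B\tilde\omega$ for some $A$. Applying $\Lambda$ gives (10).

In setting (b), the polynomials $f$ and $f_k$ have coefficients in $\mathcal O$, and the leading coefficients $(k+2)$ are units. Hence $A\in\mathcal O$. ∎

**Proof of Theorem 3.** Suppose that $T$ vanishes at a primitive $r$-th root of unity. Having rational coefficients, it vanishes at all of them. In setting (a) we then have $T(q)=T(q^2)=0$. Thus $\Lambda(\omega)=0$, and since $B\neq0$, equation (10) gives $\Lambda(\tilde\omega)=0$. This contradicts Lemma 1. ∎

**Proof of Theorem 4.** Let $T(1)=0$. By Lemma 1 in setting (c), $\Lambda(\tilde\omega)$ is non-zero at $h=0$. It is therefore a unit of $\mathcal O$ in setting (b).

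If $h^3$ divided $T(q)$, it would also divide $T(q^2)$, and hence $B$ by (10). This is impossible, so the order of the zero is at most two. The order is even because $S(v)=S(v^{-1})$. ∎

To sum up, the zeros of the quantum $3-j$ coefficient and the zeros of degree one of the quantum $6-j$ coefficient are now known at every level. At a prime power level, Theorems 2 and 3 show that some admissible $6-j$ coefficient vanishes if and only if $r=8,16,32,\ldots$. We have not classified the zeros of degree at least two when $r$ is even or has two distinct prime factors. The proof of Lemma 2 requires $q\equiv1$ modulo a prime ideal not dividing 2, and no such ideal exists at those levels.
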